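# Exponential Decay of Multipoint Quantization: A One-Coordinate Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem for *multipoint quantization* (Liu et al. 2021), a greedy method that writes a weight vector as a sum of scaled low-bit vectors and finds each scale by grid search. The theorem bounds the error after $i$ steps by $\mathcal O(e^{-ci}+\eta)$, where $\eta$ bounds the grid spacing. We prove it in a few lines, by comparing each step with an update that changes only the largest coordinate of the residual. The proof uses no external results, covers every bit width, gives explicit constants, and does not need the original assumption on the minimal gap of the residual.

## 1 Introduction

Storing the weights of a trained network with few bits saves memory and computation, at some cost in accuracy. Multipoint quantization (Liu et al. 2021) reduces this cost by repeatedly quantizing the remaining error. Its main guarantee is that the error falls exponentially with the number of repetitions, up to a term set by the grid from which the scales are chosen.

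The original proof follows the *optimal* scale. It introduces a convex hull and several auxiliary optimization problems to show that the optimal scale contracts the residual. A case analysis then shows that a nearby grid point rounds every coordinate in the same way. This last step is the reason for the minimal gap assumption.

In this paper, we avoid the optimal scale altogether. The algorithm does at least as well as any grid scale paired with any low-bit vector, so it suffices to exhibit one good pair. We take the multiple of the step size nearest to the largest magnitude in the residual, together with a signed one-hot vector. In dimension $d$, this gives

$$
\|\text{new residual}\|^2\le\Big(1-\frac1d\Big)\|\text{old residual}\|^2+\frac{\eta^2}{4},
$$

and the theorem follows by summing a geometric series.

## 2 Related Works

The algorithm is a form of matching pursuit, which converges exponentially in finite dimension when its coefficients are exact (Mallat and Zhang 1993). Goyal, Vetterli, and Thao (1998) studied matching pursuit with quantized coefficients. For neural networks, Guo et al. (2017) obtained the factor $1-1/d$ for sign vectors with least-squares scales. Kundu et al. (2017) showed that ternary residual steps decrease the error. Yvinec et al. (2022) proved exponential decay when each scale is computed from the range of the residual. The exact one-step problem has also been studied algorithmically (Wei et al. 2027).

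Measuring progress by the largest coordinate is a classical idea, familiar from the Gauss–Southwell rule in coordinate descent. The closest use we know is by Reddy (2026, Appendix A), who obtains geometric decay for a ternary matrix factorization by adding a fallback step on the largest residual entry. Our argument differs in two respects. (1) The algorithm is not modified, since its search already dominates the one-coordinate update. (2) The scale must lie on a grid, which we handle by rounding a single number. We know of no earlier proof of the theorem of Liu et al. other than their own.

The refinement in Theorem 2 adapts a known fact: every nonnegative vector has cosine $\Omega(1/\sqrt{\log d})$ with some binary vector (Lev 2011, 2014; see also Bollobás and Nikiforov 2004). The vector $(j^{-1/2})_j$ in Appendix C is the standard extremal example for that fact (Bilu and Linial 2006; Lev 2014).

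## 3 Method

We first fix notation for rounding, and then recall the algorithm of Liu et al. (2021).

### 3.1 Preliminaries: Low-Bit Rounding

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, and $\mathcal Q\subset\mathbb R$ is a finite set containing $\{-1,0,1\}$. The original theorem takes $\mathcal Q=\{-1,0,1\}$. For every $b\ge2$, the $b$-bit uniform grid on $[-1,1]$ with spacing $1/(2^{b-1}-1)$ also qualifies.

We write $[\boldsymbol t]_{\mathcal Q}$ for the result of rounding each coordinate of $\boldsymbol t$ to a nearest element of $\mathcal Q$, with any fixed rule for ties. Thus $[\boldsymbol t]_{\mathcal Q}$ is a point of $\mathcal Q^d$ nearest to $\boldsymbol t$.

### 3.2 Multipoint Quantization and Grid Search

Given a weight $\boldsymbol w\in\mathbb R^d$, set $\boldsymbol r_1=\boldsymbol w$. Iteration $i$ uses a step size $\gamma_i>0$ and a search range $R_i\ge2\|\boldsymbol r_i\|$. Its grid is

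$$
G_i=\{\gamma_i,2\gamma_i,3\gamma_i,\dots\}\cap(0,R_i],
$$

and it computes

$$
a_i^*\in\operatorname*{arg\,min}_{a\in G_i}\Big\|\boldsymbol r_i-a\Big[\frac{\boldsymbol r_i}{a}\Big]_{\mathcal Q}\Big\|,
\qquad
\tilde{\boldsymbol w}_i^*=\Big[\frac{\boldsymbol r_i}{a_i^*}\Big]_{\mathcal Q},
\qquad
\boldsymbol r_{i+1}=\boldsymbol r_i-a_i^*\tilde{\boldsymbol w}_i^*.
$$

If $G_i$ is empty, we set $\boldsymbol r_{i+1}=\boldsymbol r_i$. The loss after iteration $i$ is $\ell_i=\|\boldsymbol r_{i+1}\|$.

**Original choice of parameters.** Liu et al. take $R_i=2(2^{b-1}-1)\|\boldsymbol r_i\|$. Their theorem, stated for $b=2$, assumes $\gamma_i\le\min(\Delta_{\boldsymbol r_i},\eta)$, where $\eta$ is a prescribed bound and $\Delta$ is defined as follows.

**Definition 1** (Liu et al. 2021). If $\boldsymbol t\in\mathbb R^d$ has two unequal entries, its *minimal gap* is

$$
\Delta_{\boldsymbol t}=\tfrac12\min_{t_j\ne t_k}\big|\,|t_j|-|t_k|\,\big|.
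$$

## 4 Theoretical Analysis

We now state the convergence bound. Of the two conditions on the step size, only $\gamma_i\le\eta$ is needed.

**Theorem 1 (Exponential Decay).** *If every step size is at most $\eta$, then for all $i\ge1$,*

$$
\ell_i\le e^{-i/(2d)}\,\|\boldsymbol w\|+\frac{\sqrt d}{2}\,\eta .
$$

*In particular, $\ell_i=\mathcal O(e^{-ci}+\eta)$ with $c=1/(2d)$.*

Appendix A contains the whole proof. Taking $\mathcal Q=\{-1,0,1\}$ and $R_i=2\|\boldsymbol r_i\|$ gives Theorem 1 of Liu et al. Our bound is linear in $\eta$, as their statement asserts. Their appendix ends with $\mathcal O((1-q)^i+\eta)$ for the *squared* loss, which directly yields only $\sqrt\eta$ for the loss itself.

The same argument has two further consequences, neither of which is needed for Theorem 1. First, the minimal gap assumption removes the term in $\eta$ entirely.

**Corollary 1 (No Error Floor).** *Suppose that, for every $s\le i$, the residual $\boldsymbol r_s$ has two unequal entries and $\gamma_s\le\Delta_{\boldsymbol r_s}$. Then*

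$$
\ell_i\le\Big(1-\frac{15}{16d}\Big)^{i/2}\|\boldsymbol w\|.
$$

Second, comparing with updates on the $k$ largest coordinates improves the rate. Let $H_d=\sum_{k=1}^d1/k\le1+\ln d$.

**Theorem 2 (Faster Decay).** *If every step size is at most $\eta$, then for all $i\ge1$,*

$$
\ell_i\le e^{-i/(2H_d)}\,\|\boldsymbol w\|+\frac{\sqrt d}{2}\,\eta .
$$

Both are proved in Appendix B. Appendix C shows that the term $\sqrt d\,\eta/2$ cannot be reduced under the hypothesis of Theorem 1, and that the constants in the exponential term must depend on $d$.

## 5 Conclusions

Exponential decay of multipoint quantization follows from one comparison: each step is at least as good as correcting the largest coordinate to within half a grid step. No information about the optimal scale or its rounding pattern is required.

## References

- Bilu, Y.; and Linial, N. 2006. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26: 495–519.
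- Bollobás, B.; and Nikiforov, V. 2004. Graphs and Hermitian matrices: discrepancy and singular values. arXiv:math/0404559.
- Goyal, V. K.; Vetterli, M.; and Thao, N. T. 1998. Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. *IEEE Transactions on Information Theory* 44(1): 16–31.
- Guo, Y.; Yao, A.; Zhao, H.; and Chen, Y. 2017. Network sketching: exploiting binary structure in deep CNNs. In *CVPR*. arXiv:1706.02021.
- Kundu, A.; Banerjee, K.; Mellempudi, N.; Mudigere, D.; Das, D.; Kaul, B.; and Dubey, P. 2017. Ternary residual networks. arXiv:1707.04679.
- Lev, V. F. 2011. The largest eigenvalue and bi-average degree of a graph. arXiv:1106.0811.
- Lev, V. F. 2014. Discrete norms of a matrix and the converse to the Expander Mixing Lemma. arXiv:1410.5968.
- Liu, X.; Ye, M.; Zhou, D.; and Liu, Q. 2021. Post-training quantization with multiple points: mixed precision without mixed precision. In *AAAI*. arXiv:2002.09049.
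- Mallat, S. G.; and Zhang, Z. 1993. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* 41(12): 3397–3415.
- Reddy G. P., C. 2026. ExTernD: expanded-rank ternary decomposition. Ternary LLM PTQ with accuracy approaching any quantization level. arXiv:2607.13511.
- Wei, Z.; Huang, S.; Tao, Y.; Hua, S.; Tang, T.; Zhang, R.; and Liu, S. 2027. The complexity of exact quantization with scaled codebooks. arXiv:2612.45115.
- Yvinec, E.; Dapogny, A.; Cord, M.; and Bailly, K. 2022. REx: data-free residual quantization error expansion. arXiv:2203.14645.

## A. Proof of Theorem 1

The grid search picks the best scale, and rounding picks the best vector for each scale. Hence

$$
\|\boldsymbol r_{i+1}\|\le\|\boldsymbol r_i-a\boldsymbol v\|
\qquad\text{for all }a\in G_i\cup\{0\},\ \boldsymbol v\in\mathcal Q^d, \tag{1}
$$

where the case $a=0$ follows from the case $\boldsymbol v=\boldsymbol 0$ (and is trivial if $G_i$ is empty).

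Let $m=\|\boldsymbol r_i\|_\infty$, so that $m^2\ge\|\boldsymbol r_i\|^2/d$. Let $\boldsymbol v$ be a signed one-hot vector with $\langle\boldsymbol r_i,\boldsymbol v\rangle=m$, and let $a$ be an integer multiple of $\gamma_i$ nearest to $m$. Then $|m-a|\le\gamma_i/2$. Since $0$ is also a multiple, $|m-a|\le m$. Thus $0\le a\le2m\le R_i$, and (1) applies:

$$
\|\boldsymbol r_{i+1}\|^2\le\|\boldsymbol r_i\|^2-m^2+(m-a)^2\le\Big(1-\frac1d\Big)\|\boldsymbol r_i\|^2+\frac{\eta^2}{4}. \tag{2}
$$

Iterating from $\boldsymbol r_1=\boldsymbol w$ and using $\sum_{s\ge0}(1-1/d)^s=d$, we get

$$
\ell_i^2\le e^{-i/d}\|\boldsymbol w\|^2+\frac{d\eta^2}{4}.
$$

Taking square roots proves the theorem. $\square$

## B. Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Consider an iteration $s\le i$, with $m$ and $a$ chosen for $\boldsymbol r_s$ as in Appendix A. All magnitudes in $\boldsymbol r_s$ lie in $[0,m]$, so $\gamma_s\le\Delta_{\boldsymbol r_s}\le m/2$ and $|m-a|\le m/4$. The first inequality in (2) gives

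$$
\|\boldsymbol r_{s+1}\|^2\le\|\boldsymbol r_s\|^2-\frac{15}{16}m^2\le\Big(1-\frac{15}{16d}\Big)\|\boldsymbol r_s\|^2 .
$$

Applying this for $s=1,\dots,i$ proves the claim. $\square$

**Theorem 2.** Let $t_1\ge\dots\ge t_d$ be the magnitudes of the entries of $\boldsymbol r_i$, and put $D=\|\boldsymbol r_i\|^2-\|\boldsymbol r_{i+1}\|^2$. Fix $k\le d$, and let $a$ be an integer multiple of $\gamma_i$ nearest to $t_k$. As before, $0\le a\le2t_k\le R_i$.

Let $\boldsymbol v$ carry the signs of $\boldsymbol r_i$ on its $k$ largest coordinates and vanish elsewhere, taking the sign of zero to be $+1$. By (1),

$$
D\ge\sum_{j\le k}(2at_j-a^2)\ge k\big(t_k^2-(t_k-a)^2\big)\ge k\Big(t_k^2-\frac{\eta^2}{4}\Big).
$$

Dividing by $k$ and summing over $k$ gives $H_dD\ge\|\boldsymbol r_i\|^2-d\eta^2/4$. Equivalently,

$$
\|\boldsymbol r_{i+1}\|^2\le\Big(1-\frac1{H_d}\Big)\|\boldsymbol r_i\|^2+\frac{d\eta^2}{4H_d}.
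$$

Iterating gives $\ell_i^2\le e^{-i/H_d}\|\boldsymbol w\|^2+d\eta^2/4$, and we take square roots. $\square$

## C. Tightness of the Constants

Both examples use $\mathcal Q=\{-1,0,1\}$.

**The error floor.** Take $\boldsymbol w=(\eta/2,\dots,\eta/2)$ and $\gamma_i=\eta$ for all $i$. Every update lies in $\eta\mathbb Z^d$, so every residual coordinate is an odd multiple of $\eta/2$. Hence $\ell_i\ge\sqrt d\,\eta/2$ for all $i$. This is consistent with Corollary 1, because the entries of each residual are all equal.

**Dependence on the dimension.** Take $w_j=j^{-1/2}$, so that $\|\boldsymbol w\|^2=H_d$. Any sum of $i$ scaled ternary vectors is constant on each class of some partition of the coordinates into at most $3^i$ classes. Subtracting a constant on a class $S$ lowers the squared norm of $\boldsymbol w$ by at most

$$
\frac1{|S|}\Big(\sum_{j\in S}j^{-1/2}\Big)^2\le\frac{\big(2\sqrt{|S|}\big)^2}{|S|}=4 .
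$$

Therefore, for any choice of scales,

$$
\ell_i^2\ge\Big(1-\frac{4\cdot3^i}{H_d}\Big)\|\boldsymbol w\|^2 .
$$

For fixed $i$, the factor tends to $1$ as $d\to\infty$, however small $\eta$ is. So the exponential term cannot have the form $Ce^{-ci}\|\boldsymbol w\|$ with both $C$ and $c>0$ independent of $d$. The case $i=1$ also shows that the one-step gain $1/H_d$ in the proof of Theorem 2 is optimal up to a constant factor.
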